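\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}

\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\NP}{N^{\mathrm P}_C}
\newcommand{\NCl}{N^{\mathrm{Cl}}_C}
\newcommand{\Ns}{N^{*}_C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Projected Schemes with Compressed Gradients:\\ An Exact Condition on the Constraint Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A projected scheme with compressed gradients can be analyzed by comparing it with a perturbed sweeping process (PSP). The main theorem of Xia \emph{et al.} states that, on a convex set, the iterates approach an internally chain transitive set of the PSP. They add, without proof, that this persists for all errors that average out over bounded time windows. In this work, we determine all closed sets in $\R^m$ for which this statement is true. It holds if and only if the normal cone at each point is the limit of the closed convex hulls of the nearby normal cones. The vector field need not be Lipschitz, and no power of the step sizes need be summable. The condition holds for every convex set. For semialgebraic sets, the same criterion decides the question for Clarke normals: sparsity constraints pass, whereas under a rank constraint any feasible point can be the limit. On prox-regular sets, where the criterion may fail, we find a sharp trade-off between the amplitude and the variation of the errors. Finally, we prove convergence of a distributed method that sends one bit per coordinate, and show that the same method misses the minimizer on a circle.
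\end{abstract}

\begin{IEEEkeywords}
Constrained compressed optimization, sweeping process, stochastic approximation, Kushner--Clark condition, one-bit communication.
\end{IEEEkeywords}

\section{Introduction}

Gradient compression introduces errors that are often neither small nor unbiased. What a good compressor guarantees is that these errors cancel over time. Without constraints, cancellation suffices for the iterates to follow a differential equation \cite{KC78,Ben96}. With constraints the situation is less clear, since the projection acts on each error before the next one can cancel it.

To be specific, let $C\subseteq\R^m$ be closed and consider
\begin{equation}\label{eq:scheme}
x_{n+1}\in P_C[x_n-h_ng_n+\zeta_n],\qquad x_0\in C,
\end{equation}
where $g_n$ is a value of a vector field $\psi$ at $x_n$, and $\zeta_n$ collects the sampling and compression errors. With $t_n=\sum_{k<n}h_k$, cancellation is expressed by the \emph{Kushner--Clark condition}
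\begin{equation}\label{eq:KC}
\varepsilon_n:=\max_{l\ge n:\ t_l\le t_n+1}\Big\|\sum_{k=n}^{l-1}\zeta_k\Big\|\longrightarrow0 .
\end{equation}
In the classical unconstrained setting this condition is also necessary for convergence \cite{WCK96}. It puts no bound on the variation
\begin{equation}\label{eq:var}
S_n:=\sum_{k\ge n:\ t_{k+1}\le t_n+1}\|\zeta_k\| .
\end{equation}
This matters for compression. A one-bit quantizer that knows no bound on the gradients needs an output level much larger than $h_n$, and $S_n$ can then tend to infinity.

In \cite[Theorems 3 and 4]{Xia24}, Xia, Du, Jiang, Poor and Ren linked the unperturbed scheme with the perturbed sweeping process (PSP) $\dot z\in-\psi-N_C(z)$. Their hypotheses include convexity of $C$, Lipschitz continuity of $\psi$, and $\sum h_n^3<\infty$. They conclude that bounded iterates approach a connected internally chain transitive set. This set lies in $\Lambda$ if there is a Lyapunov function $V$ for $\Lambda$ such that $V(\Lambda)$ has empty interior. Their applications to compression use the extension to errors satisfying \eqref{eq:KC}, which is asserted in a remark by appeal to the unconstrained theory.

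The extension is known for particular classes of sets. Kushner and Clark \cite{KC78} treated smooth inequality constraints with independent gradients; see also \cite{KY03}. Borowski and Miasojedow \cite{BM25} pointed out a gap in the equicontinuity argument of \cite[Theorem 5.2.1]{KY03}, filled it for boxes, and recorded the case of a general bounded convex set as unsolved. That case can also be approached through Tanaka's bound on the total reflection in a convex domain \cite{Tan79}; see \cite{Dup87} for the use of the reflection map in constrained stochastic approximation. The results of \cite{MMM18} for projected schemes require bounded errors. Those of \cite{DDKL20} allow nonconvex sets, but concern unbiased oracles with moment bounds. For smooth objectives, convex sets, martingale errors and square summable steps, the hypothesis on $V(\Lambda)$ was removed in \cite{LM22}. All these conditions are sufficient ones. To our knowledge, the sets on which \eqref{eq:KC} alone suffices have not been identified.

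We show that they are exactly the sets for which
\begin{equation}\label{eq:Q}
N_C(x)=\bigcap_{r>0}\overline{\operatorname{conv}}\bigcup_{y\in C,\ \|y-x\|\le r}N_C(y),\quad\forall x\in C.
\end{equation}
This identity is Cesari's property (Q) \cite{Ces83} for the normal cone. It is used in \cite{KY03,BM25} to identify limit curves once equicontinuity is available. Our observations are that it yields equicontinuity by itself, through an argument that follows the iterates backward in time, and that it is necessary. No bound on the total reflection is needed. Reflection terms of unbounded variation also occur in the extended Skorokhod problem of \cite{Ram06}. Our counterexamples are related to the known fact that small, fast oscillations can add a drift to a differential equation \cite{KJ87}.

The contributions of this article are the following.
\begin{itemize}
\item We prove that \eqref{eq:Q} is necessary and sufficient for the chain transitivity theorem under \eqref{eq:KC}, for every closed set and every vanishing, nonsummable step size sequence. For semialgebraic sets we obtain the same equivalence for Clarke normals (Theorem~\ref{th:main}, the main result).
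\item We describe exactly the possible limit points on an arbitrary closed set, and the possible limit sets on a class that contains all sets satisfying \eqref{eq:Q} (Theorem~\ref{th:exact}).
\item On prox-regular sets, we show that the additional condition $\varepsilon_nS_n^2\to0$ is sufficient, and that a small positive limit is not (Theorem~\ref{th:prox}).
\item We decide the criterion for convex sets, for smooth constraint systems and for real algebraic sets. We also prove convergence of a one-bit distributed method, a case left for future work in \cite{Xia24} (Theorem~\ref{th:onebit}).
\end{itemize}

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:theory} contains the theory. Applications are given in Section~\ref{sec:appl}. Section~\ref{sec:test} solves a test case explicitly, and Section~\ref{sec:concl} concludes.

\section{Basic Concepts and Notation}\label{sec:notation}

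Throughout, $C\subseteq\R^m$ is nonempty and closed, $P_C[y]$ is the set of points of $C$ nearest to $y$, and $\B(x,r)$ is a closed ball. The polar of a set $K$ is $K^\circ=\{w:\ip{w}{v}\le0,\ \forall v\in K\}$.

The tangent cone $\T_A(x)$ to a set $A$ consists of the limits of $(y_j-x)/\lambda_j$ with $y_j\in A$ and $\lambda_j\downarrow0$. The (Fr\'echet) normal cone is $N_C(x)=\T_C(x)^\circ$. A vector $v$ is a proximal normal, written $v\in\NP(x)$, if $x\in P_C[x+\lambda v]$ for some $\lambda>0$. The projection is then $\{x\}$ for all smaller $\lambda\ge0$. The Clarke normal cone $\NCl(x)$ is the closed convex hull of the limits of proximal normals at points tending to $x$. Every element of $N_C(x)$ is such a limit, and $\NP\subseteq N_C\subseteq\NCl$, with equality for convex sets \cite[Ch.~6]{RW98}.

Let $K_r(x)$ be the convex cone of finite sums of proximal normals at points of $C\cap\B(x,r)$. Define
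\begin{equation}
\Ns(x):=\bigcap_{r>0}\overline{K_r(x)},\qquad H(x):=\bigcup_{r>0}K_r(x)^\circ .
\end{equation}
Thus $\Ns(x)$ is the right-hand side of \eqref{eq:Q}, and $\NCl\subseteq\Ns$. The convex cone $H(x)$ is a dual form of Rockafellar's hypertangent cone \cite{Roc80}. By the bipolar theorem,
\begin{equation}\label{eq:polar}
\Ns(x)=H(x)^\circ,\qquad \overline{H(x)}=\Ns(x)^\circ .
\end{equation}
A vector of $H(x)$ also belongs to $H(y)$ for all $y\in C$ near $x$.

A \emph{field} is an upper semicontinuous map $\psi$ from $C$ to the nonempty compact convex subsets of $\R^m$. By a continuous field we mean a single-valued one. We use the following convergence theorem \cite[Sec.~1.4]{AC84}: if $y_j(t)\to z(t)$ pointwise, $b_j(t)\in\psi(y_j(t))$, and $b_j\to b$ weakly-$*$ in $L^\infty$, then $b(t)\in\psi(z(t))$ a.e.

For $N\in\{N_C,\NCl,\Ns\}$, a solution of $\mathrm{PSP}(N)$ is a locally absolutely continuous curve in $C$ with
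\begin{equation}
\dot z(t)\in-\psi(z(t))-N(z(t))\quad\text{a.e.}
\end{equation}
An \emph{equilibrium} is a point $p$ with $0\in\psi(p)+N(p)$. For $\psi=\nabla f$ and $N=N_C$, these are the Karush--Kuhn--Tucker (KKT) points.

Solutions need not be unique, so we follow the definitions of \cite{BHS05}. A nonempty compact set $L$ is \emph{invariant} if each of its points lies on a solution $\R\to L$. It is \emph{internally chain transitive} if any $p,q\in L$ are joined by a $(\delta,T)$-chain for all $\delta,T>0$. Such a chain consists of solutions $z_i:[0,T_i]\to L$, $1\le i\le k$, with $T_i\ge T$, for which the distances $\|z_1(0)-p\|$, $\|z_{i+1}(0)-z_i(T_i)\|$ and $\|q-z_k(T_k)\|$ are less than $\delta$. A continuous $V:\R^m\to\R$ is a \emph{Lyapunov function} for $\Lambda$ if it is nonincreasing along solutions, and $V(z(t))<V(z(0))$ whenever $t>0$ and $z(0)\notin\Lambda$.

The step sizes are an arbitrary fixed sequence with
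\begin{equation}\label{eq:steps}
h_n>0,\qquad h_n\to0,\qquad \textstyle\sum_nh_n=\infty .
\end{equation}
Condition \eqref{eq:KC} then extends to windows of any fixed length. It holds for $\zeta_n=o(h_n)$ and is preserved by sums. A \emph{run} is a sequence satisfying \eqref{eq:scheme} and \eqref{eq:KC} with $g_n\in\psi(x_n)$. Its limit set is the set of its cluster points. All statements are deterministic, and apply to random errors path by path.

Let $u$ be the piecewise affine curve with $u(t_n)=x_n$, and let $g(t)=g_n$ on $[t_n,t_{n+1})$. Both are extended by constants to $t<0$. A bounded run \emph{tracks} $\mathrm{PSP}(N)$ if every sequence $s_j\to\infty$ has a subsequence along which $u(s_j+\cdot)$ converges, locally uniformly on $\R$, to a solution. This is the asymptotic pseudo trajectory property.

\section{From Cascades to Continuous Dynamics and Back}\label{sec:theory}

Define the \emph{reaction} of the constraint by
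\begin{equation}\label{eq:nu}
\nu_n:=x_n-h_ng_n+\zeta_n-x_{n+1}\in\NP(x_{n+1}).
\end{equation}
Since $x_n\in C$, we have $\|\nu_n\|\le h_n\|g_n\|+\|\zeta_n\|$. Suppose that $w\in K_r(p)^\circ$ and $x_{k+1},\dots,x_l\in\B(p,r)$. Summing \eqref{eq:nu} and using $\ip{w}{\nu_n}\le0$ gives
\begin{equation}\label{eq:basic}
\ip{w}{x_k-x_l}\le\Big\langle w,\sum_{n=k}^{l-1}(h_ng_n-\zeta_n)\Big\rangle .
\end{equation}
The reactions have disappeared from this inequality, however large they are. We first formulate a condition which provides enough vectors $w$.

\subsection{Results on the Enlarged Sweeping Process}

\begin{condition}[layered]
There are closed sets $C=C_0\supseteq C_1\supseteq\dots\supseteq C_d=\emptyset$ such that
\[
\T_{C_i}(p)\subseteq\overline{H(p)},\qquad\forall p\in C_i\setminus C_{i+1},\ 0\le i<d .
\]
Here $H(p)$ always refers to the whole set $C$.
\end{condition}

\begin{lemma}\label{lem:layered}
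The set $C$ is layered if $\Ns=N_C$ on $C$, or if $C$ is semialgebraic and $\Ns=\NCl$ on $C$.
\end{lemma}
\begin{proof}
In the first case, $\T_C(p)\subseteq N_C(p)^\circ=\overline{H(p)}$ by \eqref{eq:polar}, so we can take $C_1=\emptyset$.

In the second case, take a finite Whitney stratification of $C$ \cite[Sec.~9.7]{BCR98}, and let $C_i$ be the union of the strata of dimension at most $m-i$. Near $p\in C_i\setminus C_{i+1}$, the closed set $C_i$ coincides with the stratum $\Sigma$ of $p$. We argue as in \cite{BDLS07}. A proximal normal at any point is orthogonal to the stratum of that point. By Whitney's condition (a), limits at $p$ of such normals are orthogonal to $\T_\Sigma(p)$. Hence $\T_{C_i}(p)\subseteq\NCl(p)^\circ=\overline{H(p)}$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $C$ be layered, $p\in C_i\setminus C_{i+1}$ and $0<\theta<1$. For all small $r>0$ and every $y\in C_i\cap\B(p,r)$, there is $w\in K_r(p)^\circ$ with
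\[
\|w\|\le1,\qquad\ip{w}{y-p}\ge\theta\|y-p\| .
\]
\end{lemma}
\begin{proof}
Otherwise the claim fails for some $r_j\downarrow0$ and $y_j\in C_i\cap\B(p,r_j)$, where necessarily $y_j\neq p$. Along a subsequence, $(y_j-p)/\|y_j-p\|$ tends to a unit vector $v\in\T_{C_i}(p)$. Choose $w\in H(p)$ with $\|w\|\le1$ and $\ip{w}{v}>\theta$. For large $j$, this vector lies in $K_{r_j}(p)^\circ$ and satisfies the inequality for $y_j$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:energy}
Let $C$ be layered and $\psi$ continuous. Every solution of $\mathrm{PSP}(\Ns)$ satisfies $\|\dot z\|^2=-\ip{\psi(z)}{\dot z}$ a.e. In particular, $\|\dot z\|\le\|\psi(z)\|$. If $\psi=\nabla f$ with $f\in C^1(\R^m)$, then $f$ is a Lyapunov function for the set of equilibria.
\end{lemma}
\begin{proof}
Almost every $t$ is a point of differentiability of $z$ and a density point of the set $z^{-1}(C_i\setminus C_{i+1})$ that contains it. At such a time, $\pm\dot z(t)\in\T_{C_i}(z(t))\subseteq\Ns(z(t))^\circ$. Thus $\dot z$ is orthogonal to $-\dot z-\psi(z)\in\Ns(z)$, which is the identity.

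For $\psi=\nabla f$, it reads $\frac{d}{dt}f(z)=-\|\dot z\|^2$. If $f(z(t))=f(z(0))$ for some $t>0$, then $z$ is constant on $[0,t]$, and so $z(0)$ is an equilibrium.
\end{proof}

The next lemma is the limit set argument of \cite{Ben96,BHS05}. We include the proof because our cones are unbounded.

\begin{lemma}\label{lem:soft}
If a bounded run tracks $\mathrm{PSP}(N)$, then its limit set $L$ is connected, invariant and internally chain transitive. If $V$ is a Lyapunov function for $\Lambda$ and $V(\Lambda)$ has empty interior, then $L\subseteq\Lambda$ and $V$ is constant on $L$.
\end{lemma}
\begin{proof}
Tracking implies $x_{n+1}-x_n\to0$. Hence $L$ is connected and is also the limit set of $u$. All limits of translates of $u$ take values in $L$, which gives invariance.

Fix $p,q\in L$ and $\delta,T>0$. By tracking, for all large $s$ the curve $u$ is within $\delta/3$ of a solution in $L$ on $[s,s+2T]$. Take such an $s$ with $\|u(s)-p\|<\delta/3$, and $s'\ge s+T$ with $\|u(s')-q\|<\delta/3$. Cutting $[s,s']$ into intervals with lengths in $[T,2T]$ produces a $(\delta,T)$-chain.

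Suppose that $V(u(t))$ does not converge. Choose $c<c'$ strictly between its lower and upper limits, with $c\notin V(\Lambda)$. There are intervals $[s_j,s_j']$, with $s_j\to\infty$, on which $V\circ u$ goes from $c$ to $c'$ without falling below $c$. Along a subsequence, $u(s_j+\cdot)$ tends to a solution $z$ with $V(z(0))=c$. Then $V(z(t))<c$ for all $t>0$, which forces $s_j'-s_j\to0$. This gives $c'=c$, a contradiction. So $V$ is constant on $L$, and invariance yields $L\subseteq\Lambda$.
\end{proof}

\subsection{Explicit Euler Scheme with Averaging Errors}

The next two lemmas do not use the relation $g_n\in\psi(x_n)$.

\begin{assumption}\label{as:main}
We require that
\begin{itemize}
\item the set $C$ is layered;
\item relations \eqref{eq:scheme}, \eqref{eq:KC} and \eqref{eq:steps} hold;
\item the sequence $\{x_n\}$ is bounded, and $\|g_n\|\le M$ for all $n$.
\end{itemize}
\end{assumption}

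Under this assumption $\zeta_n\to0$, so that $x_{n+1}-x_n\to0$.

\begin{lemma}\label{lem:equi}
Under Assumption~\ref{as:main}, $u$ is uniformly continuous.
\end{lemma}
\begin{proof}
Otherwise there are $\rho_0>0$ and indices $k_j<l_j$ with
\[
k_j\to\infty,\qquad t_{l_j}-t_{k_j}\to0,\qquad\|x_{l_j}-x_{k_j}\|>2\rho_0 .
\]
Let $A$ be the set of cluster points of all sequences $\{x_{n_j}\}$ with $k_j\le n_j\le l_j$. It is nonempty. Let $i$ be the largest index with $A\subseteq C_i$. Choose $q\in A\setminus C_{i+1}$ and $0<\rho\le\rho_0$ such that $\B(q,\rho)$ misses $C_{i+1}$. We pass to subsequences freely, keeping $A$ fixed.

Let $x_{n_j}\to q$. Let $I_j$ be the largest interval of indices in $[k_j,l_j]$ that contains $n_j$ and whose iterates lie in $\B(q,\rho)$. One of $x_{k_j},x_{l_j}$ is outside this ball, and the steps tend to zero. Hence the iterates indexed by $I_j$ form a set of diameter at least $\rho-o(1)$. Put $l_j'=\max I_j$. We may assume that
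\[
x_{l_j'}\to p\in A\cap\B(q,\rho)\subseteq C_i\setminus C_{i+1}.
\]

Take $r<\rho/3$ as in Lemma~\ref{lem:test}, with $\theta=1/2$. For large $j$, some iterate indexed by $I_j$ lies outside $\B(p,r)$. Let $k_j'<l_j'$ be the last such index. We may assume that $x_{k_j'}\to y$. Then $y\in A\subseteq C_i$ and $\|y-p\|=r$. Let $w$ be the vector given by Lemma~\ref{lem:test} for $y$. By \eqref{eq:basic},
\[
\ip{w}{x_{k_j'}-x_{l_j'}}\le M(t_{l_j}-t_{k_j})+\varepsilon_{k_j'}\longrightarrow0 .
\]
The left-hand side tends to $\ip{w}{y-p}\ge r/2$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:limit}
Under Assumption~\ref{as:main}, every sequence $s_j\to\infty$ has a subsequence along which $u(s_j+\cdot)\to z$ locally uniformly and $g(s_j+\cdot)\to\bar g$ weakly-$*$. The curve $z:\R\to C$ is $M$-Lipschitz, and
\begin{equation}\label{eq:limit}
\dot z(t)\in-\bar g(t)-\Ns(z(t))\quad\text{a.e.}
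\end{equation}
\end{lemma}
\begin{proof}
The subsequence exists by Lemma~\ref{lem:equi} and the theorems of Arzel\`a--Ascoli and Banach--Alaoglu. Clearly $z$ takes values in $C$ and $\|\bar g\|\le M$. Let $a\le b$, let $z([a,b])$ lie in the interior of $\B(p,r)$, and let $w\in K_r(p)^\circ$. Passing to the limit in \eqref{eq:basic} with the help of \eqref{eq:KC}, we obtain
\begin{equation}\label{eq:basic2}
\ip{w}{z(a)-z(b)}\le\int_a^b\ip{w}{\bar g(t)}\,dt .
\end{equation}

Let $F$ be the closed set of times that have no neighborhood on which $z$ is $M$-Lipschitz. Suppose that $F\ne\emptyset$, and let $i$ be the largest index with $z(F)\subseteq C_i$. There is an open interval $I$ that meets $F$ and satisfies $z(I)\cap C_{i+1}=\emptyset$. We claim that
\begin{equation}\label{eq:dini}
\limsup_{a\uparrow b}\frac{\|z(a)-z(b)\|}{b-a}\le M,\qquad\forall b\in I .
\end{equation}
This is clear if $b\notin F$. If $b\in F$, put $p=z(b)\in C_i\setminus C_{i+1}$ and $a'=\min(F\cap[a,b])$. Since $[a,a')$ misses $F$,
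\[
\|z(a)-z(a')\|\le M(a'-a).
\]
Moreover, $z(a')\in C_i$. For any $\theta\in(0,1)$ and $a$ close to $b$, Lemma~\ref{lem:test} and \eqref{eq:basic2} therefore give
\[
\theta\|z(a')-z(b)\|\le M(b-a').
\]
These two bounds prove \eqref{eq:dini}.

Now fix $a_0<b$ in $I$ and $M'>M$. By continuity there is a smallest $a\in[a_0,b]$ with $\|z(a)-z(b)\|\le M'(b-a)$. Applying \eqref{eq:dini} at $a$ shows that $a=a_0$. Thus $z$ is $M$-Lipschitz on $I$, which contradicts $I\cap F\neq\emptyset$. Hence $F$ is empty.

Finally, let $t$ be a point of differentiability of $z$ and a Lebesgue point of $\bar g$. By \eqref{eq:basic2}, $\ip{w}{-\dot z(t)-\bar g(t)}\le0$ for every $w\in H(z(t))$. In view of \eqref{eq:polar}, this is \eqref{eq:limit}.
\end{proof}

\begin{theorem}\label{th:track}
Let $C$ be layered and let $\psi$ be a field. Every bounded run tracks $\mathrm{PSP}(\Ns)$, and its limit set has all the properties stated in Lemma~\ref{lem:soft}.
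\end{theorem}
\begin{proof}
A field is bounded on compact sets, so Lemma~\ref{lem:limit} applies. The convergence theorem gives $\bar g(t)\in\psi(z(t))$ a.e.
\end{proof}

Time-dependent fields are also covered, provided that their bounds are uniform in time. The following is the counterpart of \cite[Lemma 6]{Xia24}.

\begin{corollary}
Let $C$ be convex. Let $\psi(t,x)$ be measurable in $t$ and $\ell$-Lipschitz in $x$, with $\sup_t\|\psi(t,x_0)\|<\infty$. Suppose that a bounded sequence satisfies \eqref{eq:scheme} and \eqref{eq:KC} with $h_ng_n=\int_{t_n}^{t_{n+1}}\psi(t,x_n)\,dt$. Let $z^s$ solve $\dot z\in-\psi(t,z)-N_C(z)$ with $z^s(s)=u(s)$. Then
\[
\lim_{s\to\infty}\ \sup_{s\le t\le s+T}\|u(t)-z^s(t)\|=0,\qquad\forall T>0 .
\]
\end{corollary}
\begin{proof}
Convex sets satisfy $\Ns=N_C$ (Example~1 below). Given $s_j\to\infty$, take $z$ and $\bar g$ from Lemma~\ref{lem:limit}. Since $\|\dot z^s\|\le\|\psi(t,z^s)\|$, the curves $z^{s_j}(s_j+\cdot)$ are uniformly Lipschitz on $[0,T]$. Along a subsequence they converge uniformly to some $y$, and the values of $\psi$ along them converge weakly-$*$ to some $b$. The inequalities $\ip{\dot z^s+\psi(t,z^s)}{x-z^s}\ge0$, $x\in C$, pass to the limit. Thus $\dot y\in-b-N_C(y)$.

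Comparing integrals over subintervals gives $\|\bar g-b\|\le\ell\|z-y\|$ a.e. Monotonicity of $N_C$ now yields $\frac{d}{dt}\|z-y\|^2\le2\ell\|z-y\|^2$. As $z(0)=y(0)$, we conclude that $z=y$.
\end{proof}

If $\psi$ is uniformly continuous, the choice $g_n=\psi(t_n,x_n)$ is also allowed, since it changes $\zeta_n$ by $o(h_n)$.

\subsection{The Converse and the Exact Criterion}

We now show that the cone $\Ns$ cannot be replaced by a smaller one. The errors can move the iterate among several nearby points and collect a reaction at each of them.

\begin{lemma}\label{lem:realize}
Let $C$ be any closed set and let $\psi$ be continuous. Let $z:[0,\infty)\to C$ be a bounded concatenation of solutions of $\mathrm{PSP}(\Ns)$, each of duration at least $1$. Assume that their speeds are uniformly bounded and that the jumps between them tend to zero. Then, from every $x_0\in C$, there is a run with $\|x_n-z(t_n)\|\to0$ in which all projections are single-valued.
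\end{lemma}
\begin{proof}
Put $\eta=-\dot z-\psi(z)\in\Ns(z)$, and let $R$ bound $\|\eta\|$ and $\|\dot z\|$. For each $j\ge1$, choose a finite $1/j$-net $Q_j$ of the range of $z$. For each $p\in Q_j$, choose a finite set $G_{j,p}\subseteq K_{3/j}(p)$ that comes within $1/j$ of every point of $\overline{K_{3/j}(p)}\cap\B(0,R)$. For each $v\in G_{j,p}$, fix a representation
\[
v=\sum_{i=1}^{m_j}v_i,\qquad v_i\in\NP(y_i),\quad y_i\in C\cap\B(p,3/j).
\]
By adding zero terms, we make $m_j\ge1$ depend on $j$ only. There are finitely many representations at level $j$. Hence there is $\lambda_j\in(0,1/2]$ with $R\lambda_j\le1/(2j)$ such that, for all of them,
\[
\lambda_j\sum_i\|v_i\|\le\frac1j,\qquad P_C[y_i+\lambda v_i]=\{y_i\}\ \text{ for }0\le\lambda\le\lambda_j .
\]
Choose $n_1<n_2<\cdots$ so that $m_jh_n\le\lambda_j$ for $n\ge n_j$, and so that all jumps of $z$ from time $t_{n_j}$ on are at most $1/(2j)$.

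For $n<n_1$, put $x_{n+1}=x_0$ and $\nu_n=0$. Divide the remaining indices into consecutive blocks. A block that starts at $k$ has level $j=\max\{i:n_i\le k\}$ and consists of $m_j$ steps. Its duration $\lambda=t_{k+m_j}-t_k$ is at most $\lambda_j$. During this time $z$ stays in $\B(p,2/j)$ for some $p\in Q_j$, so $\eta$ takes values in $\overline{K_{3/j}(p)}$. Choose $v\in G_{j,p}$ within $1/j$ of the mean of $\eta$ over the block, and set
\[
x_{k+i}=y_i,\qquad\nu_{k+i-1}=\lambda v_i,\qquad1\le i\le m_j .
\]
With $\zeta_n:=x_{n+1}-x_n+h_n\psi(x_n)+\nu_n$, relation \eqref{eq:scheme} holds with single-valued projections. Also $\|x_{k+i}-z(t_{k+i})\|\le5/j$, and the levels tend to infinity.

It remains to check \eqref{eq:KC}. Over a whole block of level $j$, the sum of the $\nu_n$ differs from $\int\eta$ by at most $\lambda/j$. Over a part of a block, both are at most $1/j$ in norm. Consequently, uniformly for $t_k\le t_l\le t_k+1$ as $k\to\infty$,
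\[
\sum_{n=k}^{l-1}\zeta_n=z(t_l)-z(t_k)+\int_{t_k}^{t_l}(\psi(z)+\eta)\,dt+o(1).
\]
Apart from the $o(1)$ term, the right-hand side is the sum of at most two jumps of $z$. It therefore tends to zero.
\end{proof}

\begin{theorem}\label{th:exact}
Let $\psi$ be continuous and let $x_0\in C$.
\begin{enumerate}
\item For every closed set $C$, a point $p\in C$ is the limit of a run from $x_0$ if and only if $-\psi(p)\in\Ns(p)$.
\item If $C$ is layered, the limit sets of bounded runs from $x_0$ are exactly the internally chain transitive sets of $\mathrm{PSP}(\Ns)$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) If $-\psi(p)\in\Ns(p)$, apply Lemma~\ref{lem:realize} to $z\equiv p$. Conversely, let $x_n\to p$ and $w\in H(p)$. Letting $k\to\infty$ and $t_l-t_k\to1$ in \eqref{eq:basic} gives $0\le\ip{w}{\psi(p)}$. Hence $-\psi(p)\in H(p)^\circ=\Ns(p)$.

2) One inclusion is Theorem~\ref{th:track}. For the other, let $L$ be internally chain transitive, and let $\{q_j\}\subseteq L$ cluster at every point of $L$. Concatenate $(1/j,1)$-chains from $q_j$ to $q_{j+1}$. The resulting curve has limit set $L$, and its speed is bounded by Lemma~\ref{lem:energy}. Lemma~\ref{lem:realize} provides the run.
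\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Fix any step sizes satisfying \eqref{eq:steps}. Let either $C$ be an arbitrary closed set and $N=N_C$, or $C$ be a closed semialgebraic set and $N=\NCl$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Ns(x)=N(x)$ for all $x\in C$.
\item[(b)] For every field, every bounded run tracks $\mathrm{PSP}(N)$.
\item[(c)] For every field, the limit set of every bounded run is a connected, invariant, internally chain transitive set of $\mathrm{PSP}(N)$.
\item[(d)] For every linear $f$ and $\psi=\nabla f$, the limit $p$ of every convergent run satisfies $0\in\nabla f(p)+N(p)$.
\end{enumerate}
Suppose that they hold, that $V$ is a Lyapunov function for $\Lambda$, and that $V(\Lambda)$ has empty interior. Then every bounded run has its limit set in $\Lambda$, and $V(x_n)$ converges.
\end{theorem}
\begin{proof}
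Lemma~\ref{lem:layered} and Theorem~\ref{th:track} show that (a) implies (b). By Lemma~\ref{lem:soft}, (b) implies (c) and the last assertion. An invariant singleton is an equilibrium, so (c) implies (d). Assume (d), and let $v\in\Ns(p)$. By Theorem~\ref{th:exact}, some run for $f=-\ip{v}{\cdot}$ converges to $p$. Hence $v\in N(p)$. Since always $N\subseteq\Ns$, this proves (a).
\end{proof}

\begin{remark}
Finite dimension is essential, even for compact convex sets. In $\ell^2$, with basis $e_0,e_1,\dots$, let
\[
C=\{x:0\le x^0\le1,\ |x^i|\le2^{-i}x^0\ \text{for }i\ge1\}.
\]
The vectors $\pm e_i-2^{-i}e_0$ are normals at $e_0\pm2^{-i}e_i$, and their sum is $-2^{1-i}e_0$. Thus $-e_0\in K_r(e_0)$ for every $r>0$. For a constant curve, the proof of Lemma~\ref{lem:realize} needs only one vector $v$ per level, so it applies here. It gives a run for minimizing $f(x)=x^0$ that converges to the maximizer $e_0$.
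\end{remark}

\subsection{Prox-Regular Sets}

When the criterion fails, more must be asked of the errors. We consider the usual nonconvex setting for sweeping processes. The set $C$ is (uniformly) \emph{prox-regular} \cite{PRT00} if, for some $\kappa>0$,
\begin{equation}\label{eq:prox}
\ip{v}{y-x}\le\kappa\|v\|\|y-x\|^2,\quad\forall x,y\in C,\ v\in\NP(x).
\end{equation}
This inequality passes to limits, and any $v$ satisfying it for all $y\in C$ is a proximal normal. Hence $\NP=N_C=\NCl$, and this map has a closed graph. Recall $\varepsilon_n$ and $S_n$ from \eqref{eq:KC} and \eqref{eq:var}.

\begin{theorem}\label{th:prox}
If $C$ is prox-regular, every bounded run with
\begin{equation}\label{eq:trade}
\varepsilon_nS_n^2\to0
\end{equation}
tracks $\mathrm{PSP}(N_C)$, and so Lemma~\ref{lem:soft} applies to it. This is sharp. On the prox-regular set $\{(a,b)\in\R^2:|b|\le a^2\}$, with $h_n=(n+1)^{-1/2}$, there is for every $\delta>0$ a run for a linear objective that satisfies $\lim\varepsilon_nS_n^2<\delta$ and converges to a non-KKT point.
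\end{theorem}
\begin{proof}
Let $\|g_n\|\le M$. Divide the large indices into consecutive windows with durations in $[1/2,1]$. Fix a window, and let $\varepsilon,S$ be the values of $\varepsilon_n,S_n$ at its first index. Put $d_n=2Mh_n+\|\zeta_n\|$ and $c=1/(16\kappa)$. Since $d_n\to0$, we can cut the window into at most $1+2(2M+S)/c$ blocks, on each of which $\sum d_n\le c$.

On a block starting at $k$, run the scheme without errors:
\[
y_k=x_k,\qquad y_{n+1}=y_n-h_ng_n-\mu_n\in P_C[y_n-h_ng_n].
\]
Then $\mu_n\in N_C(y_{n+1})$, $\|\mu_n\|\le Mh_n$ and $\|\mu_n\|+\|\nu_n\|\le d_n$. Let $W_n=\sum_{i=k}^{n-1}\zeta_i$ and $D_n=x_n-y_n-W_n$. We have $\|W_n\|\le2\varepsilon$, $D_k=0$ and $D_{n+1}-D_n=\mu_n-\nu_n$. By \eqref{eq:prox},
\begin{align*}
\|D_{n+1}\|^2-\|D_n\|^2&\le2\ip{\mu_n-\nu_n}{D_{n+1}}\\
&\le2d_n\big(\kappa\|x_{n+1}-y_{n+1}\|^2+2\varepsilon\big).
\end{align*}
Hence the maximum $D$ of $\|D_n\|$ over the block, including its end point, satisfies
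\[
D^2\le2c\,(2\kappa D^2+8\kappa\varepsilon^2+2\varepsilon)=\tfrac14D^2+\varepsilon^2+4c\varepsilon .
\]
It follows that $\|x_n-y_n\|=O(\sqrt\varepsilon)$ on the block. Adding the errors of the blocks gives, for any $k\le l$ in the window,
\[
x_l-x_k=-\sum_{n=k}^{l-1}h_n\Big(g_n+\frac{\mu_n}{h_n}\Big)+O\big((1+S)\sqrt\varepsilon\big).
\]
The last term tends to zero by \eqref{eq:KC} and \eqref{eq:trade}. Therefore the translates of $u$ have $2M$-Lipschitz limits along subsequences. Applying the convergence theorem to the two fields $\psi$ and $N_C\cap\B(0,M)$ shows that these limits solve $\mathrm{PSP}(N_C)$.

Now let $C=\{|b|\le a^2\}$. Its nonzero proximal normals are the positive multiples of $(-2a,\pm1)$ at the points $(a,\pm a^2)$. For $(a',b')\in C$,
\[
-2a(a'-a)\pm b'-a^2\le(a'-a)^2 .
\]
So \eqref{eq:prox} holds with $\kappa=1$, and $P_C[x+v]=\{x\}$ for every normal $v$ at $x$ with $\|v\|<1/2$. Take $f(a,b)=\sigma a$ with $0<\sigma\le1/8$. For $n\ge1$, put $a_n=\sigma^{1/3}n^{-1/6}$ and
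\[
x_n=(a_n,(-1)^na_n^2),\quad\nu_n=\tfrac12a_{n+1}^2\big(-2a_{n+1},(-1)^{n+1}\big).
\]
Since $a_{n+1}^3=\sigma h_n$, relation \eqref{eq:scheme} holds for $n\ge1$ with
\[
\zeta_n=\Big(a_{n+1}-a_n,\ (-1)^{n+1}\big(a_n^2+\tfrac32a_{n+1}^2\big)\Big),
\]
and $\zeta_0$ can be chosen to reach $x_1$. A unit window starting at $n$ has $(1+o(1))\sqrt n$ steps. Over it, the first components have total size $O(n^{-2/3})=o(a_n^2)$. The second components alternate in sign and decrease in size. Thus $\varepsilon_n\sim\frac52a_n^2$ and $S_n\sim\frac52a_n^2\sqrt n$, so that $\varepsilon_nS_n^2\to(5/2)^3\sigma^2$. This is less than $\delta$ for small $\sigma$. The run converges to the origin, which is not a KKT point because $N_C(0)=\{0\}\times\R$.
\end{proof}

\begin{remark}
Error feedback produces errors of the form $\zeta_n=w_{n+1}-w_n$. For $h_n=(n+1)^{-\gamma}$ with $0<\gamma\le1$, condition \eqref{eq:trade} holds when $w_n=o(h_n^{2/3})$. On sets satisfying \eqref{eq:Q}, it is enough that $w_n\to0$.
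\end{remark}

\section{Application to Constrained Optimization}\label{sec:appl}

We first decide the criterion for common constraint sets, and then apply it to a distributed method.

\subsection{Admissible Constraint Sets}

\textbf{\emph{Example 1}: Convex sets.} Every closed convex set satisfies \eqref{eq:Q}. Let $x\in C$, and let $q$ be in the relative interior of $C$. For all $y\in C$ near $x$, the point $y+(q-x)$ lies in $C$, so $\ip{v}{q-x}\le0$ for $v\in N_C(y)$. Thus $q-x\in H(x)$. The relative interior is dense in $C$, and hence $\Ns(x)=H(x)^\circ\subseteq N_C(x)$. Theorem~\ref{th:main} therefore covers the convex case raised in \cite{BM25}, and proves the remark of \cite{Xia24} for autonomous fields in $\R^m$.

\textbf{\emph{Example 2}: Smooth constraints.} Let $C=\{x:\phi(x)=0,\ \chi(x)\le0\}$, where $\phi$ and $\chi$ are vector-valued $C^1$ maps. Assume the Mangasarian--Fromovitz condition at each $x\in C$: the derivative $D\phi(x)$ is onto, and some $w\in E(x):=\ker D\phi(x)$ has $\ip{\nabla\chi_i(x)}{w}<0$ for all active $i$. By \cite[Theorem 6.14]{RW98},
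\[
N_C(x)=E(x)^\perp+\operatorname{cone}\{\nabla\chi_i(x):\chi_i(x)=0\}.
\]
Then \eqref{eq:Q} holds \emph{if and only if $E$ is locally constant on $C$}. In words, inequality constraints may be curved, but equality constraints must be flat.

Indeed, if $E$ is locally constant, every $w$ as above lies in $H(x)$ by continuity. These vectors are dense in $N_C(x)^\circ$, so \eqref{eq:polar} gives \eqref{eq:Q}. Conversely, \eqref{eq:Q} gives $\overline{H(x)}=N_C(x)^\circ$, and this cone has nonempty interior in $E(x)$. So $H(x)$ contains a basis of $E(x)$. For $y\in C$ near $x$, the basis lies in $H(y)\subseteq N_C(y)^\circ\subseteq E(y)$. Comparing dimensions gives $E(y)=E(x)$.

A constraint qualification is not necessary for \eqref{eq:Q}. The cusp $\{a\ge0,\ |b|\le a^2\}$ satisfies it, because $(1,0)$ lies in $H(0)$ and generates $\T_C(0)$. The two-sided cusp of Theorem~\ref{th:prox} does not. It is nevertheless layered, with $C_1=\{0\}$, so Theorem~\ref{th:exact} describes all its limit sets.

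\textbf{\emph{Example 3}: Sparsity and rank constraints.} A finite union of polyhedra satisfies $\Ns=\NCl$. Near each of its points $x$, it coincides with a cone with apex $x$. A proximal normal at a nearby point $y$ is then a proximal normal at $x+\lambda(y-x)$ for all $0<\lambda\le1$. Hence $K_r(x)\subseteq\NCl(x)$ for small $r$. In particular, Theorem~\ref{th:main} applies to the set of $s$-sparse vectors used in compressed sensing.

A real algebraic set satisfies $\Ns=\NCl$ \emph{if and only if it is a finite union of affine subspaces}. To prove necessity, stratify $C$ into finitely many connected strata. Those that are open in $C$ have dense union. On each of them $\NCl=N_C$, and the local argument of Example~2 shows that the tangent space is constant. Such a stratum is an open piece of an affine subspace, and the polynomials defining $C$ vanish on the whole subspace. By density, $C$ is the union of these subspaces.

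The failure is complete for the set of $m_1\times m_2$ matrices of rank at most $k$, where $0<k<\min(m_1,m_2)$. Let $W\in H(X)$, and take $Y$ of rank $k$ near $X$. If $Y^\top\alpha=0$ and $Y\beta=0$, then $\pm\alpha\beta^\top$ are normals at $Y$, so $\alpha^\top W\beta=0$. Replace $Y$ by $AYB$ with $A,B$ near the identity. The pairs $(\alpha,\beta)$ so obtained fill an open set, which forces $W=0$. Thus $\Ns(X)$ is the whole space. By Theorem~\ref{th:exact}, every feasible matrix is the limit of a run, whatever the smooth objective.

\subsection{A Distributed Scheme with One-Bit Compressors}

Consider $\min_{x\in C}f(x)$ with $f=\frac1J\sum_{i=1}^Jf_i$, where agent $i$ holds $f_i$. The distributed method of \cite{Xia24} requires unbiased compressors. Algorithm~\ref{alg} keeps its structure but transmits signs only. The compressor is a first-order sigma--delta quantizer \cite{DD03}. In learning, this use of a memory is known as error feedback \cite{Sei14,Kar19}. The output levels $\Delta_n$ are fixed in advance, so no scale factor is sent and no gradient bound has to be known. The sign acts coordinatewise, with $\operatorname{sgn}0=1$.

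\begin{algorithm}[t]
\textbf{Setup:} Choose $x_{-1}=x_0\in C$ and sequences $h_n,\Delta_n,\lambda_n$. Each agent sets $w_0^i=0$.\\
\textbf{Steps, for $n=0,1,\dots$:}\\
1. Agent $i$ draws a gradient with error $\xi_n^i$ and forms
\[
y_n^i=w_n^i+h_n\big[\nabla f_i(x_n+\lambda_n(x_n-x_{n-1}))+\xi_n^i\big].
\]
2. It sends $s_n^i=\operatorname{sgn}y_n^i$ and stores $w_{n+1}^i=y_n^i-\Delta_ns_n^i$.\\
3. The server broadcasts
\[
x_{n+1}\in P_C\Big[x_n-\frac{\Delta_n}{J}\sum_{i=1}^Js_n^i\Big].
\]
\caption{One-bit distributed projected gradient descent.}
\label{alg}
\end{algorithm}

\begin{assumption}\label{as:onebit}
Let $\mathcal L=\{x\in C:0\in\nabla f(x)+\Ns(x)\}$. We require that
\begin{itemize}
\item $C$ is compact and layered, and each $f_i$ is in $C^1(\R^m)$;
\item $f(\mathcal L)$ has empty interior;
\item \eqref{eq:steps} holds, $\Delta_n\to0$, $\Delta_n/h_n\to\infty$, and $\{\lambda_n\}$ is bounded;
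\item almost surely, each sequence $\{h_n\xi_n^i\}_n$ satisfies \eqref{eq:KC}.
\end{itemize}
\end{assumption}

The last item holds for martingale differences of bounded variance if $\sum h_n^2<\infty$. By the ergodic theorem and summation by parts, it also holds for integrable, centered, stationary ergodic errors if $h_n=1/(n+1)$.

\begin{theorem}\label{th:onebit}
Under Assumption~\ref{as:onebit}, almost surely $f(x_n)$ converges and all cluster points of Algorithm~\ref{alg} lie in $\mathcal L$. If $C$ satisfies \eqref{eq:Q}, in particular if it is convex, then $\mathcal L$ is the set of KKT points.
\end{theorem}
\begin{proof}
We first show that $w_n^i\to0$. Fix a sample path, an agent and a coordinate, and write the memory update as $w_{n+1}=w_n+b_n-\Delta_ns_n$. The gradients are evaluated on a bounded set, so they are bounded by some $G$. Given $\delta>0$, there is $n_0$ such that, for all $l\ge k\ge n_0$,
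\[
\Big|\sum_{n=k}^{l-1}b_n\Big|\le\delta+(G+1)(t_l-t_k),\quad(G+2)h_k\le\Delta_k\le\delta .
\]
The first bound follows from \eqref{eq:KC} by cutting $[t_k,t_l]$ into windows. If $s_n=1$ for $k\le n<l$, we deduce that
\[
w_l\le w_k+\delta-(t_l-t_k).
\]
For a given $l$, take the smallest $k\in[n_0,l]$ with this property. If $k>n_0$, then $s_{k-1}=-1$, so $w_k\le\Delta_{k-1}\le\delta$ and $w_l\le2\delta$. If $k=n_0$, the right-hand side is negative once $l$ is large. Hence $\limsup w_l\le2\delta$. The lower bound is symmetric, so $w_n\to0$.

Next, $\|x_{n+1}-x_n\|\le2\sqrt m\,\Delta_n\to0$, so the extrapolation changes the gradients by $o(1)$. Denote averages over the agents by bars. The server update is \eqref{eq:scheme} with $g_n=\nabla f(x_n)$ and
\[
\zeta_n=\bar w_{n+1}-\bar w_n-h_n\bar\xi_n+o(h_n).
\]
These errors satisfy \eqref{eq:KC}. Theorem~\ref{th:track} and Lemma~\ref{lem:energy} complete the proof.
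\end{proof}

\section{An Explicit Test Case}\label{sec:test}

The errors in Lemma~\ref{lem:realize} were designed to mislead the scheme. We now show, by calculation rather than simulation, that Algorithm~\ref{alg} produces such errors by itself. Let $C$ be the unit circle, which violates \eqref{eq:Q} by Example~2. Take one agent, exact gradients, and
\[
f(x)=\tfrac12(x^1+x^2),\qquad h_n=\frac1{n+1},\qquad\Delta_n=\sqrt{h_n}.
\]
The KKT points are $\pm e$, where $e=(1,1)/\sqrt2$. Let $x_0\ne\pm e$, and let $e'$ be the unit vector orthogonal to $e$ with $\ip{x_0}{e'}>0$.

The two coordinates of the memory are equal to one number $\omega_n$. The first part of the proof of Theorem~\ref{th:onebit} does not use the geometry of $C$, so $\omega_n\to0$. The update is $x_{n+1}=(x_n-d_ne)/\|x_n-d_ne\|$, where
\[
d_n=\sqrt2\,\big(\tfrac12h_n+\omega_n-\omega_{n+1}\big),\qquad d_n^2=2h_n .
\]
The component along $e'$ stays positive. We can therefore write $x_n=(\tanh v_n)e+(\cosh v_n)^{-1}e'$, and the update becomes $\sinh v_{n+1}=\sinh v_n-d_n\cosh v_n$. The increment $D=v_{n+1}-v_n$ solves
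\[
\sinh D+(\cosh D-1)\tanh v_n=-d_n .
\]
The left-hand side is increasing in $D$, and $|\tanh v_n|\le1$. Hence $D=-d_n-\frac12d_n^2\tanh v_n+O(|d_n|^3)$, uniformly in $v_n$. For $\tilde v_n=v_n-\sqrt2\,\omega_n$, this gives
\[
\tilde v_{n+1}=\tilde v_n-h_n\Big(\frac1{\sqrt2}+\tanh\tilde v_n+o(1)\Big).
\]
Since $\tanh$ is strictly increasing and \eqref{eq:steps} holds, $\tanh\tilde v_n\to-1/\sqrt2$. Thus $x_n$ converges to $(-1,0)$ or $(0,-1)$ from every non-KKT initial point, and neither limit is a KKT point. If the circle is replaced by the unit disk, the transmitted bits are unchanged, and Theorem~\ref{th:onebit} gives convergence to the minimizer $-e$.

\section{Conclusion}\label{sec:concl}

We have characterized the closed sets on which a projected scheme follows its sweeping process under all errors that average out. The criterion is property (Q) of the normal cone, and it does not depend on the step sizes. When it fails, the cone $\Ns$ identifies the additional limit points. On prox-regular sets they are excluded by the sharp condition $\varepsilon_nS_n^2\to0$. We have not treated moving constraint sets, and an exact criterion in infinite dimension remains open.

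\end{document}
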